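# Iterated Ensemble Q-learning: Exact Critical Ensemble Sizes under Time-Varying Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble Q-learning controls overestimation by taking a minimum over $M$ of $N$ approximators. Adaptive choices of $M$ are motivated by the time variation of the approximation errors, but the supporting theory treats a single update. We study the long-run bias when targets are fed back, errors are bounded and symmetric, and every update draws its own subset of approximators. For large $N$ and a long horizon, the answer is read off the polynomial $\phi(u)=1-(1-u^M)^A-u$, where $A$ is the number of actions. With tied actions and a fixed continuous error law, the bias has the sign of $\int_0^1\phi$, whatever that law is. Our main result is that errors varying across rounds and approximators can make overestimation accumulate if and only if $\max\phi+\min\phi>0$. Time variation thus costs about $\frac12\log_2\log A$ additional approximators, and a cycle of error laws that each cause underestimation can cause overestimation. About $\log_2A$ in-target approximators nevertheless suffice for all such errors, whereas at least $A$ are needed when the subset is shared.

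## 1 Introduction

The maximum in the Q-learning target turns zero-mean approximation errors into a positive bias [2]. Maxmin Q-learning [3] and REDQ [4] oppose this effect with a minimum over $M$ approximators. Wang, Lin and Zhang [1] pointed out that the error distributions differ between approximators and change during training. They bounded the bias for heterogeneous uniform errors, located critical values of $M$ from these bounds, and proposed AdaEQ, which adjusts $M$ according to the measured error magnitude.

Their analysis handles time variation by evaluating a one-step bound at different error levels. However, the target of one round is the input of the next, so errors from different rounds interact. This leads to our question: *once targets are fed back, for which ensemble sizes can time-varying errors make the bias accumulate?*

We answer it exactly, for large $N$, in a model where each update draws its own subset. The distribution of values across the ensemble then moves as a front, and the bias is approximately the speed of the front divided by $1-\gamma$, where $\gamma$ is the discount factor. Three features of $\phi$ decide the direction of motion when actions are tied. In the table, $\ell=\log_2A$.

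| Errors | Outcome | Exact criterion | Critical $M$, up to $o(1)$ as $A\to\infty$ |
|---|---|---|---|
| One fixed continuous law | Overestimation accumulates | $\int_0^1\phi>0$ | $\ell+0.832\ldots$ |
| Varying with round and approximator | Overestimation can accumulate | $\max\phi+\min\phi>0$ | $\ell+\frac12\log_2\frac{2\mathrm e\,\ell}{\ln\ell}$ |
| Varying with round | Underestimation can accumulate | $\phi(1/2)<0$ | $\ell+0.528\ldots$ |

The second row is the main contribution. One direction rests on a reflection inequality that survives every symmetric error. The other is an explicit periodic schedule of errors.

**Related Work.** For identically distributed uniform errors, Lan et al. [3] computed the one-step bias exactly. The bias analyses in [1,4] and the recent interpolating estimator of [5] also concern one step. Zhang and Xie [6] describe the steady-state bias of a single Q-learner with tied actions. Ghasemipour et al. [7] showed that sharing targets can undermine ensemble pessimism in offline learning. In their remedy each member bootstraps from itself.

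Our limiting recursion is a random minimax tree. Such trees have been studied with noise at the leaves [8,9] and with identically distributed noise on the edges [10–12]. Sire [11] found a travelling front with doubly exponential tails in a model of the latter kind. For a fixed symmetric kernel, the rule that an integral of the nonlinearity gives the direction of a bistable front is classical [13,14]. Theorem 1 establishes that rule for finite, discounted ensembles. Its proof uses the known idea that an unstable state is invaded from both sides [15]. Time-dependent bistable fronts are studied in [16,17], with sufficient conditions for their direction in [17]. We know of no earlier exact criterion over all time-varying kernels, as given in Theorem 2.

## 2 Impact of Target Feedback on Estimation Bias

### 2.1 Ensemble Q-learning with Independent Subsets

Consider a finite Markov decision process (MDP) with state space $\mathcal S$, $A\ge2$ actions per state, and discount $\gamma\in(0,1)$. Rewards and transitions are deterministic, and $s'$ denotes the successor of $(s,a)$. The MDP is *tied* if $Q^*(s,a)=V^*(s)$ for all $(s,a)$. This is the case underlying the bias formulas of [1–3].

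Fix $2\le M\le N$. Starting from $Q_0^i=Q^*$, round $t\ge1$ replaces every entry of every approximator by

$$
Q_t^i(s,a)=r(s,a)+\gamma\max_{a'}\min_{j\in\mathcal M_t^i(s,a)}Q_{t-1}^j(s',a')+e_t^i(s,a). \tag{1}
$$

Each $\mathcal M_t^i(s,a)$ is a uniform $M$-subset of $\{1,\dots,N\}$. The error $e_t^i(s,a)$ has a symmetric law $\nu_t^i$, supported in $[-1,1]$ after a choice of units. All subsets and errors are independent. We call $(\nu_t^i)$ a *schedule*, and call it *common* if it does not depend on $i$. REDQ and AdaEQ draw one subset per iteration, so (1) is a variant of their target.

With a fresh subset $\mathcal M$, the estimation error is

$$Z_t(s)=\max_a\min_{j\in\mathcal M}Q_t^j(s,a)-V^*(s).$$

The one-step theory concerns $\gamma Z_1$. We measure accumulation by

$$
\overline B=(1-\gamma)\limsup_{t\to\infty}\max_s\mathbf E Z_t(s),\qquad
\underline B=(1-\gamma)\liminf_{t\to\infty}\min_s\mathbf E Z_t(s).
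$$

Since (1) is a contraction, other initial tables give the same values. In statements about $\overline B$ and $\underline B$, the term $o(1)$ vanishes as $N\to\infty$ and $\gamma\to1$ at arbitrary relative rates, with $A$ and $M$ fixed. It is uniform over MDPs, and in particular over the number of states.

If $AM$ independent values each exceed a level with probability $u$, their max-min exceeds it with probability

$$h(u)=1-(1-u^M)^A.$$

Put $\phi(u)=h(u)-u$ on $[0,1]$ and

$$
\kappa=\max\phi+\min\phi,\qquad
f_{AM}=\int_0^1(1-u^M)^A\,du=\prod_{k=1}^A\frac{kM}{kM+1}.
$$

Then $\int_0^1\phi=\frac12-f_{AM}$. This is never zero, because $\prod_k(kM+1)$ and $2M^AA!$ differ modulo $M$. Also $\phi(1/2)\ne0$, because $(2^M-1)^A$ is odd.

### 2.2 An Illustrative Example

Take one state, zero rewards and a fixed error law. Suppose for comparison that all updates in a round share one subset. All targets then coincide, so

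$$\mathbf EZ_t=\gamma\,\mathbf EZ_{t-1}+\mathbf EZ_1,$$

and $\overline B=\underline B=\mathbf EZ_1$ for every $N$.

Let the error be $\pm1$ with probability $p$ each, and zero otherwise. As $p\to0$,

$$\mathbf EZ_1=h(p)+h(1-p)-1=(1+o(1))Ap^M-(1+o(1))(Mp)^A.$$

If $M<A$, this is positive for small $p$, and it remains positive after a slight smoothing of the law. A shared subset therefore needs $M\ge A$ to prevent accumulation for all symmetric errors.

The reason is that a rare high target is copied into every approximator. Under (1) it reaches only a few of them, and the next minimum can remove it.

## 3 Critical Ensemble Sizes

### 3.1 Exact Criteria for the Long-Run Bias

**The case of a fixed error law.** For errors uniform on $[-\tau,\tau]$ and tied actions, $\mathbf EZ_1=\tau(1-2f_{AM})$ [3]. The example shows that other laws can give the opposite one-step sign. In the long run, the sign no longer depends on the law.

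**Theorem 1.** *Let $\nu_t^i=\nu$ for all $t,i$, where $\nu$ has no atoms. There is a number $v=v(A,M,\nu)$ such that $\overline B\le v+o(1)$ in every MDP and $\underline B\ge v-o(1)$ in every tied MDP. Moreover,*

$$
\operatorname{sign}v=\operatorname{sign}(1-2f_{AM}),\qquad
\sup_x\nu\big([x-|v|,x+|v|]\big)\ge|1-2f_{AM}|.
$$

For uniform errors this gives $|v|\ge\tau|1-2f_{AM}|$. In particular, a constant error magnitude has no influence on the sign in a tied MDP.

**The case of time-varying and heterogeneous laws.** Here the heights of the two lobes of $\phi$ replace their areas.

**Theorem 2.**

*(a) If $\kappa\le0$, there are $C$ and $N_0$, depending only on $A$ and $M$, such that for every MDP, every schedule and every $N\ge N_0$,*

$$\overline B\le C(1-\gamma)+C\sqrt{\frac{\log\log N}{\log N}}.$$

*(b) If $\kappa>0$, there are $w>0$ and a common periodic schedule of symmetric unimodal densities such that $\underline B\ge w-o(1)$ in every tied MDP.*

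*(c) If $\phi(1/2)>0$, then $\underline B\ge-o(1)$ uniformly over common schedules and tied MDPs. If $\phi(1/2)<0$, there are $w>0$ and a common periodic schedule of uniform laws such that $\overline B\le-w+o(1)$ in every MDP.*

The schedules and the constants $w$ depend only on $A$ and $M$.

**Location of the critical points.** Regard $M\ge1$ as real. Each of $\phi(1/2)$, $\int_0^1\phi$ and $\kappa$ is continuous and strictly decreasing in $M$, positive at $M=1$, and eventually negative. Denote their zeros by $M_l$, $M_c$ and $M_u$, respectively.

**Proposition 1.** *Let $\ell=\log_2A$, and let $\gamma_0$ be Euler's constant. As $A\to\infty$,*

$$
M_l=\ell-\log_2\ln2+o(1),\qquad M_c=\ell+\frac{\gamma_0}{\ln2}+o(1),
$$

$$
M_u=\ell+\frac12\log_2\frac{2\mathrm e\,\ell}{\ln\ell}+o(1).
$$

The number of integers in $(M_c,M_u)$ therefore tends to infinity. For each of them, the schedule of Theorem 2(b) causes overestimation, although each of its laws alone causes underestimation by Theorem 1. This is an effect of the type known as Parrondo's paradox [18].

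### 3.2 Consequences for Implementation

**Cancelling the bias without measuring the errors.** By Theorem 1, no integer size has $v=0$. Fractional sizes were used empirically in [4], and the following version can be tuned exactly.

For $A\ge3$, choose $M\ge2$ with $f_{AM}<\frac12<f_{A,M+1}$. This is possible because $f_{A,2}\le16/35$ and $f_{AM}$ increases to one with $M$. In each target, draw $M+1$ distinct approximators in random order. Independently for each action, include the last one in the minimum with probability $p$, where

$$\int_0^1\big(1-u^M(1-p+pu)\big)^A\,du=\frac12. \tag{2}$$

**Corollary 1.** *Use this rule in (1) and in $Z_t$. For every fixed symmetric error law on $[-1,1]$, both $\overline B$ and $\underline B$ are $o(1)$ in tied MDPs.*

**An explicit finite-ensemble guarantee.** The dependence on $N$ in Theorem 2(a) is slow. A slightly larger $M$ gives an explicit probability bound under weaker assumptions.

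**Proposition 2.** *Let the independent errors in (1) have arbitrary laws, depending on $(t,i,s,a)$, with $\mathbf P(e>0)\le\frac12$. If $2^M\ge6AM$, then*

$$\mathbf P(Z_t(s)>0)\le\frac1{2M}+t|\mathcal S|A\exp\Big(-\frac N{8M^2}\Big).$$

All proofs are in Appendix A.

## 4 Numerical Illustration

The following values come from evaluating $\phi$. No training experiments were run.

**Reversal toward overestimation.** For $(A,M)=(5,3)$ we have $f_{AM}=729/1456>1/2$, so every fixed continuous law underestimates. However, $\phi(3/4)>0.185$ and $\min\phi>-0.181$. Thus $\kappa>0$, and a periodic schedule overestimates.

**Reversal with uniform errors.** For $(A,M)=(21,5)$ we have $f_{AM}\approx0.4966$ and $\phi(1/2)\approx-0.013$. In a tied MDP, uniform errors of any constant width overestimate. Varying only their width over time can produce underestimation.

**Shared and independent subsets.** For $A=100$, a shared subset needs $M\ge100$. With independent subsets, $M=8$ suffices for every schedule, since $\max\phi\approx0.315$ and $\min\phi\approx-0.338$. The size $M=7$ fails because $f_{100,7}<1/2$.

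## 5 Conclusion

We determined exactly which in-target sizes prevent the accumulation of overestimation in large ensembles with independent subsets. The result supports the premise of [1] that time variation matters, through a mechanism that is invisible at any fixed error level.

The model assumes deterministic dynamics, full synchronous updates, and independent errors whose laws do not depend on the state or action. The criteria are asymptotic in $N$, and we do not claim that they are accurate for ten neural critics. Small ensembles and partial step sizes remain open.

## Appendix A: Proofs

### A.1 From the Ensemble to a Tree

**Shape of $h$.** The derivative $h'(u)=AMu^{M-1}(1-u^M)^{A-1}$ is strictly log-concave, vanishes at both endpoints, and integrates to one. Hence $h'=1$ at exactly two points $u_-<u_+$, where $\phi$ attains its minimum and maximum. The map $h$ has a unique interior fixed point $\theta\in(u_-,u_+)$. We have $h'(\theta)>1$, with $\phi<0$ on $(0,\theta)$ and $\phi>0$ on $(\theta,1)$.

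Write $h^k$ for the $k$th iterate. Since $h(u)\le Au^2$, each $\delta<\theta$ admits a $k_0$ such that

$$h^k(\delta)\le2^{-2^{k-k_0}}\qquad(k\ge k_0). \tag{3}$$

**Targets.** After subtracting $Q^*$ from (1), the rewards enter only through the gaps $V^*(s')-Q^*(s',a')\ge0$, which are subtracted inside the maximum. Removing the gaps increases every variable. It therefore suffices to treat zero gaps. The centered targets then satisfy $W_0=0$ and

$$
W_t(i,s,a)=\max_{a'}\min_{j\in\mathcal M_{t+1}^i(s,a)}\big[\gamma W_{t-1}(j,s',a')+e_t^j(s',a')\big].
$$

The variable $Z_t(s)$ is computed like a target with successor $s$, and we treat it as one.

**The tree recursion.** Define

$$Y_n=\max_a\min_{j\in\mathcal M}\big(\gamma Y_{n-1}^{a,j}+e^{a,j}\big),$$

using independent copies of $Y_{n-1}$, an independent uniform subset, and independent errors from the current round. We allow $\gamma=1$ and any starting round. With $u_j=\mathbf P(\gamma Y_{n-1}+e^{a,j}>x)$,

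$$\mathbf P(Y_n>x)=\mathbf E_{\mathcal M}\,h\Big(\prod_{j\in\mathcal M}u_j^{1/M}\Big). \tag{4}$$

The same identity holds with "$\ge x$" throughout. In particular,

$$\mathbf P(Y_n>\gamma y+1)\le h\big(\mathbf P(Y_{n-1}>y)\big). \tag{5}$$

Lower tails are governed by $1-h(1-u)$, which is at most $M^2u^2$ and has interior fixed point $1-\theta$. For tied MDPs, the next two lemmas therefore have *mirror versions* for lower tails and $\underline B$, with the same proofs. Put $H_n=\sum_{k<n}\gamma^k$.

**Lemma 1.** *Let $\delta<\theta$, $K\ge0$ and $|w|\le2$. Suppose that the tree recursion, started from zero at any round, satisfies $\mathbf P(Y_n>wH_n+K)\le\delta$ for all $n$. Then, for $N\ge N_0$,*

$$\overline B\le w+C(1-\gamma)+C\sqrt{\log\log N/\log N},$$

*where $C$ and $N_0$ depend only on $A,M,\delta,K$.*

*Proof.* Applying (5) over the last $k$ rounds gives

$$\mathbf P(Y_n>wH_n+K+3k)\le h^k(\delta). \tag{6}$$

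For $k>n$ the left side is zero, since $Y_n\le H_n$. By (3), $\mathbf EY_n\le wH_n+C$.

*Coupling.* Let $T=\lceil\sqrt{\log N\log\log N}\rceil$, and let $\widehat W$ denote the ensemble restarted from zero at some round. Explore the ancestors of one target $\widehat W_n$. At depth $d$ there are $(AM)^d$ subsets, and two independent subsets meet with probability at most $M^2/N$. If the subsets at each depth are pairwise disjoint, no entry is used twice, and the exploration agrees with the tree.

For $n\le T$ and large $N$, the total variation distance between the target and $Y_n$ is thus at most $(AM)^{2n}/N\le N^{-0.9}$. Both variables are bounded by $T$ in absolute value, so

$$\mathbf E\widehat W_T\le wH_T+C. \tag{7}$$

Take $k=k_0+\lceil\log_2\log_2N\rceil$ in (6). Each target $\widehat W_{T-1}$ then exceeds $y=wH_{T-1}+K+3k$ with probability at most $2N^{-0.9}$.

*All targets at one state.* Fix $s$ and put $\xi(s)=\max_{i,a}\widehat W_T(i,s,a)$. Condition on all the randomness defining $\widehat W_{T-1}$ except its last subsets. The targets $\widehat W_{T-1}$ are then independent. The conditional probability that one of them exceeds $y$ depends only on its successor state, and at most $A^2$ such states matter for $\xi(s)$.

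By Markov's inequality, all these probabilities are at most $N^{-0.7}$, outside an event of probability $2A^2N^{-0.2}$. In that case each of the $AN$ targets in $\xi(s)$ exceeds $\gamma y+1$ with conditional probability at most $h(N^{-0.7})=O(N^{-1.4})$. A union bound gives

$$\mathbf P\big(\xi(s)>wH_T+C\log\log N\big)\le N^{-0.1}. \tag{8}$$

Call $s$ *bad* for this block of $T$ rounds if the event in (8) occurs. In all cases, $\xi(s)\le wH_T+3T$.

*Joining the blocks.* Write $t=mT+n$ with $0\le n<T$ and $m\ge1$. Divide the last $mT$ rounds into blocks $0,\dots,m-1$, numbered backward, and put $\rho=\gamma^T$. The recursion is monotone, and adding a constant to all inputs of a block adds $\rho$ times that constant to its outputs. Hence

$$
Z_t(s)\le\widehat W_T+\max_{s_1,\dots,s_{m-1}}\sum_{b=1}^{m-1}\rho^b\xi_b(s_b)+\rho^mH_n.
$$

Here $\widehat W_T$ is the restarted version of $Z_t(s)$ in block $0$, and $\xi_b$ belongs to block $b$. The maximum runs over chains of states allowed by the transitions, with at most $A^T$ choices at each stage.

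Let $R_b$ be the largest number of bad states among the first $b$ states of a chain. Different blocks are independent. With $\lambda=0.1\ln N$, (8) therefore gives $\mathbf E\exp(\lambda R_b)\le(2A^T)^b$, so $\mathbf ER_b\le CbT/\log N$.

By summation by parts, the discounted number of bad states on any chain is at most $(1-\rho)\sum_{b\ge1}\rho^bR_b$. Together with (7), this yields

$$
\mathbf EZ_t(s)\le wH_t+C+C\Big(\log\log N+\frac{T^2}{\log N}\Big)\frac\rho{1-\rho}+3T\rho^m.
$$

Use $\rho/(1-\rho)\le1/(T(1-\gamma))$ and let $t\to\infty$. ∎

**Lemma 2.** *Consider a common schedule of period $L$. Let $\delta<\theta$ and $|w|\le3/2$. Suppose that for $\gamma=1$ and every initial law, the first period satisfies*

$$\mathbf P(Y_0>0)\le\delta\quad\Longrightarrow\quad\mathbf P(Y_L>wL)\le\delta.$$

*For each $\varepsilon\in(0,\frac12)$ and all $\gamma$ close to one, the hypothesis of Lemma 1 then holds with $w+\varepsilon$ and $K=6L$. In particular, $\overline B\le w+o(1)$.*

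*Proof.* The discounted $Y_L$ is a nested max-min of path sums $\gamma^LY_0+\sum_{k<L}\gamma^ke_k$. Replacing the coefficients of the errors by one changes it by at most $L^2(1-\gamma)$. Apply the assumption to $\gamma^L(Y_0-y)$. It follows that $\mathbf P(Y_0>y)\le\delta$ implies

$$\mathbf P\big(Y_L>\gamma^Ly+wL+L^2(1-\gamma)\big)\le\delta.$$

For $\gamma$ near one, $wL+L^2(1-\gamma)\le(w+\varepsilon)H_L$. This handles complete periods. For the at most $2L$ other rounds, use (5) and $h(\delta)\le\delta$. Each such round adds at most $1-(w+\varepsilon)\le3$ to $K$. ∎

### A.2 The Proof of Theorem 1

In Steps 1 and 2 take $\gamma=1$. Survival functions evolve by

$$\mathcal Tu(x)=h\big(\mathbf Eu(x-e)\big).$$

This operator acts monotonically on nonincreasing functions $u:\mathbb R\to[0,1]$. It is Lipschitz in the supremum norm with constant $\Lambda=\max h'$. The value $\mathcal T^nu(x)$ depends only on $u$ on $[x-n,x+n]$.

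**Step 1: the front has bounded width.** Choose $\sigma>1$ and $\epsilon_0>0$ with $h'\ge\sigma$ on $[\theta-\epsilon_0,\theta+\epsilon_0]$. Choose $n_1$ with $\sigma^{n_1}\ge4$, and put $\epsilon=\epsilon_0\sigma^{-n_1}$ and $\epsilon'=\epsilon\Lambda^{-n_1}$. If $S_n$ is a sum of $n$ independent errors, induction gives

$$
\mathcal T^n\big(\theta+\epsilon\mathbf 1_{(-\infty,0]}\big)(x)\ge\theta+\epsilon\sigma^n\mathbf P(S_n\ge x)\qquad(n\le n_1).
$$

By symmetry of $S_n$, the right side is at least $\theta+2\epsilon$ at $n=n_1$, $x=0$. Locality and the Lipschitz bound now give the first implication below. The second is proved in the same way.

$$
\begin{aligned}
u(a)\ge\theta+\epsilon,\quad u(a+n_1)\ge\theta-\epsilon'&\ \Longrightarrow\ \mathcal T^{n_1}u(a)\ge\theta+\epsilon,\\
u(b)\le\theta-\epsilon,\quad u(b-n_1)\le\theta+\epsilon'&\ \Longrightarrow\ \mathcal T^{n_1}u(b)\le\theta-\epsilon.
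\end{aligned} \tag{9}
$$

Say that $[a,b]$ *brackets* $u$ if $u(a)\ge\theta+\epsilon$ and $u(b)\le\theta-\epsilon$. In that case $[a-1,b+1]$ brackets $\mathcal Tu$. Choose $n_2$ with $h^{n_2}(\theta+\epsilon')\ge\theta+\epsilon$ and $h^{n_2}(\theta-\epsilon')\le\theta-\epsilon$. For a bracket $[a,b]$ there are three cases.

- If $u(a+n_1)<\theta-\epsilon'$, then $[a-n_2,a+n_1+n_2]$ brackets $\mathcal T^{n_2}u$.
- If $u(b-n_1)>\theta+\epsilon'$, then $[b-n_1-n_2,b+n_2]$ brackets $\mathcal T^{n_2}u$.
- Otherwise, $[a,b]$ brackets $\mathcal T^{n_1}u$ by (9).

For $Y_0=0$, the interval $[-1,0]$ is a bracket. Brackets of length at most $n_1+2n_2$ therefore recur at bounded time intervals, and every round has a bracket of bounded length.

Put $\delta=\frac12\min(\theta,1-\theta)$. Applying (5) and its mirror version a fixed number of times gives numbers $m_n$ and a constant $C$ such that

$$\mathbf P(|Y_n-m_n|\ge C)\le\delta/2\qquad\text{for all }n. \tag{10}$$

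**Step 2: the speed.** Now take any initial law with $\mathbf P(Y_0>0)\le\delta$. By (5), $\mathbf P(Y_k>x)\le\mathbf 1_{x<k}+h^k(\delta)$. Comparison with (10) gives

$$\mathbf P(Y_{k+n}>m_n+k+C)\le\delta/2+\Lambda^nh^k(\delta)\le3\delta/4, \tag{11}$$

where (3) allows $k=O(\log n)$. Likewise, $\mathbf P(Y_0<0)\le\delta$ implies $\mathbf P(Y_{k+n}<m_n-k-C)\le3\delta/4$.

Let $v\in[-1,1]$ be a limit point of $m_n/n$. For every small $\varepsilon>0$, Lemma 2 and its mirror version apply with a suitable $L=n+k$ and $w=v\pm\varepsilon$. This proves the bounds on $\overline B$ and $\underline B$, which also show that $v$ is unique.

**Step 3: the sign.** For $\gamma<1$, construct all $Y_n$ on one infinite tree with zero initial values. Successive values differ by at most $\gamma^n$, so they converge to a variable $Y$. Its law is that of the max-min of $AM$ independent copies of $X=\gamma Y+e$. By Lemma 2, (6) and their mirror versions,

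$$(1-\gamma)Y\to v\quad\text{in probability as }\gamma\to1. \tag{12}$$

Let $X'=\gamma Y'+e$ be a copy of $X$ independent of $Y$, and let $u$ be its survival function. Since $X'$ has no atoms, $u(X')$ is uniform. Thus

$$\mathbf P(Y>X')=\mathbf Eh(u(X'))=1-f_{AM}.$$

Put $D=Y-Y'-e$, which is symmetric and has no atoms. The event $Y>X'$ is the event $D>-(1-\gamma)Y'$. Condition on $Y,Y'$ and use (12) and the uniform continuity of the distribution function of $e$. This gives $\mathbf P(D>-v)\to1-f_{AM}$. By symmetry,

$$\operatorname{sign}(v)\,\mathbf P(|D|<|v|)\longrightarrow1-2f_{AM}\ne0.$$

This identifies the sign. Conditioning on $Y-Y'$ bounds $\mathbf P(|D|<|v|)$ by $\sup_x\nu([x-|v|,x+|v|])$, which proves the last assertion. ∎

### A.3 The Proof of Theorem 2

For $1\le c<2$, define

$$g_c(t)=\phi(c/2-t)+\phi(c/2+t),\qquad0\le t\le1-c/2.$$

**Lemma 3.** *There is $t^*\in[0,1-c/2]$ such that $g_c'>0$ on $(0,t^*)$ and $g_c'<0$ on $(t^*,1-c/2)$.*

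*Proof.* Write $x=c/2-t$ and $y=c/2+t$. The derivative $g_c'$ has the sign of $\psi(t)=\ln h'(y)-\ln h'(x)$. We have $\psi(0)=0$ and

$$xy\,\psi'(t)=(M-1)c-(A-1)M\,[F(x)+F(y)],$$

where

$$F(u)=\frac{u^M(c-u)}{1-u^M}=\frac{1-u}{1-u^M}-(1-u)+(c-1)\frac{u^M}{1-u^M}.$$

The last term is convex, as its power series has nonnegative coefficients. For the first term, direct differentiation gives

$$
\Big(\frac{1-u}{1-u^M}\Big)''=\frac{Mu^{M-2}(1-u)}{(1-u^M)^3}\sum_{k=1}^{M-1}(1-u^k)(1-u^{M-k})>0.
$$

So $F$ is strictly convex, and $F(x)+F(y)$ strictly increases with $t$. Hence $\psi$ strictly increases and then strictly decreases, with either phase possibly empty. Since $\psi(0)=0$, the claim follows. ∎

**Lemma 4.** *If $\kappa\le0$, then $c=u_-+u_+$ satisfies $1\le c<2\theta$. Moreover, for $x,y\in[0,1]$,*

$$x+y\le c\quad\Longrightarrow\quad h(x)+h(y)\le c.$$

*Proof.* Suppose that $c<1$. Then $t_0=\frac12-u_-$ lies in $(0,\frac12)$, and $1-u_->u_+$. Hence $g_1'(t_0)=h'(1-u_-)-1<0$. Lemma 3 gives $g_1(t_0)>g_1(\frac12)=0$. But $g_1(t_0)=\phi(u_-)+\phi(1-u_-)\le\kappa\le0$, a contradiction. Thus $c\ge1$.

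The derivative $g_c'$ vanishes at the interior point $(u_+-u_-)/2$. By Lemma 3, this is the unique maximizer of $g_c$, and the maximum equals $\kappa$. So $g_c\le0$, which proves the implication when $x+y=c$. Monotonicity of $h$ covers $x+y<c$. Finally, $2\phi(c/2)=g_c(0)<0$ gives $c/2<\theta$. ∎

**Part (a).** Start the tree from zero at any round. We claim that

$$\mathbf P(Y_n>x)+\mathbf P(Y_n\ge-x)\le c\qquad\text{for all }x\in\mathbb R. \tag{13}$$

For $n=0$ the sum is one. Assume (13) at time $n$, and let $e^j$ be the next error of approximator $j$. Put

$$u_j=\mathbf P(\gamma Y_n+e^j>x),\qquad u_j'=\mathbf P(\gamma Y_n+e^j\ge-x).$$

By symmetry we may replace $e^j$ with $-e^j$ in $u_j'$. Conditioning on $e^j$ and applying (13) at $(x-e^j)/\gamma$ then gives $u_j+u_j'\le c$.

For any subset $\mathcal M$, the arithmetic–geometric mean inequality yields

$$\prod_{j\in\mathcal M}u_j^{1/M}+\prod_{j\in\mathcal M}(u_j')^{1/M}\le c.$$

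Lemma 4 and (4) complete the induction. At $x=0$, (13) gives $\mathbf P(Y_n>0)\le c/2<\theta$. Apply Lemma 1 with $w=K=0$.

**Part (b).** Take $\gamma=1$. For $0<x\le1$ and $0\le p\le q\le1$, say that $Y$ has *type* $(x,p,q)$ if

$$\mathbf P(Y\ge x)\ge p,\qquad\mathbf P(Y\ge0)\ge q.$$

Put $\delta=1-u_+<1-\theta$. Every initial law with $\mathbf P(Y_0<0)\le\delta$ has type $(1,0,u_+)$.

Given a type and $\beta\in[0,\frac12]$, let $e$ be uniform on $[-x/2,x/2]$ with probability $2\beta$, and zero otherwise. The variable $Y$ stochastically dominates one taking the values $x,0,-\infty$ with probabilities $p,q-p,1-q$. Therefore, for $0<\eta<1$,

$$
\begin{aligned}
\mathbf P(Y+e\ge0)&\ge q-\beta(q-p),\\
\mathbf P(Y+e\ge\eta x/2)&\ge p+\beta(1-\eta)(q-p).
\end{aligned} \tag{14}
$$

Suppose that $q\ge u_+$ and $p+q\le2\theta$. Since $(p+q)/2<u_+\le q$, we can choose $\beta$ with $q-\beta(q-p)=u_+$. Put $u=p+q-u_+$. By (4) and (14), for small enough $\eta$ the next law has a type $(\eta x/2,p',q')$ with $q'=h(u_+)>u_+$ and $p'\ge h(u)-\kappa/2$. Consequently,

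$$p'+q'\ge p+q+\phi(u)+\phi(u_+)-\kappa/2\ge p+q+\kappa/2.$$

After finitely many such rounds we reach $p+q>2\theta$. Now take $\beta=\frac12$ and $\eta$ small enough that the second bound in (14) exceeds $\theta$. Put $x_*=\eta x/2$. This round, followed by enough error-free rounds, gives $\mathbf P(Y_L\ge x_*)\ge u_+$, where $L$ is the total number of rounds. All choices depend only on $A$ and $M$.

Add to every error an independent uniform variable on $[-x_*/(2L),x_*/(2L)]$. The resulting densities are symmetric, unimodal and supported in $[-1,1]$, and $Y_L$ changes by at most $x_*/2$. Hence

$$\mathbf P(Y_0<0)\le\delta\quad\Longrightarrow\quad\mathbf P(Y_L<x_*/2)\le\delta.$$

Repeat these $L$ laws periodically, and apply the mirror version of Lemma 2 with $w=x_*/(2L)$.

**Part (c).** If $\phi(1/2)>0$, then $g_1(0)>0=g_1(\frac12)$, so $g_1\ge0$ by Lemma 3. Thus $x+y\ge1$ implies $h(x)+h(y)\ge1$. For a common schedule, all the $u_j$ in (4) are equal. The induction of part (a) then gives

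$$\mathbf P(Y_n>x)+\mathbf P(Y_n\ge-x)\ge1.$$

Hence $\mathbf P(Y_n<0)\le\frac12<1-\theta$, and the mirror version of Lemma 1 applies with $w=K=0$.

If $\phi(1/2)<0$, choose $\delta>0$ with $\frac12+2\delta<\theta$, and take $\gamma=1$. When $\mathbf P(Y_0>0)\le\delta$ and $e$ is uniform on $[-1,1]$,

$$\mathbf P(Y_0+e>-2\delta)\le\tfrac12+2\delta<\theta.$$

Following this round with enough error-free rounds gives $\mathbf P(Y_L>-2\delta)\le\delta$. Replace the zero errors with uniform errors on $[-\delta/L,\delta/L]$. Then $\mathbf P(Y_L>-\delta)\le\delta$, and Lemma 2 gives $\overline B\le-\delta/L+o(1)$. ∎

### A.4 The Proof of Proposition 1

The first formula follows from $(1-2^{-M_l})^A=\frac12$. The second follows from

$$-\ln f_{AM}=\sum_{k=1}^A\ln\Big(1+\frac1{kM}\Big)=\frac{\ln A+\gamma_0+o(1)}M+O(M^{-2}).$$

For the third, let $M=\ell+O(\log\ell)$, $\lambda=A2^{-M}$ and $z=Au^M$. Uniformly for $M^{-2}\le z\le M$,

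$$u=\frac12+\frac{\ln(z/\lambda)}{2M}+o(M^{-1}),$$

$$1-h(u)=\mathrm e^{-z}\big(1+O(M^2/A)\big),\qquad h'(u)=(2+o(1))Mz\,\mathrm e^{-z}.$$

Since $h'<1$ at both ends of this range and $h'>1$ at $z=1$, both roots of $h'=1$ lie in it. They satisfy $z_-\sim1/(2M)$, $z_+\sim\ln M$ and $\mathrm e^{-z_+}=o(1/M)$. Substituting into $\kappa=h(u_-)+h(u_+)-u_--u_+$ gives

$$2M\kappa=1-\ln\frac{z_-z_+}{\lambda^2}+o(1)=\ln\frac{2\mathrm eM\lambda^2}{\ln M}+o(1).$$

This changes sign within $o(1)$ of the stated value of $M_u$. Monotonicity in $M$ finishes the proof. ∎

### A.5 The Proofs of Corollary 1 and Proposition 2

**Corollary 1.** The fractional rule replaces $h$ with $h_p=1-(1-q)^A$, where $q(u)=u^M(1-p+pu)$. Here $q'$ is strictly log-concave and $1-q$ is concave. Thus $h_p'$ is strictly log-concave and vanishes at both endpoints. Also $h_p(u)\le Au^2$ and $1-h_p(1-u)\le(M+1)^2u^2$.

For a fixed law without atoms, Sections A.1 and A.2 therefore apply, with subsets of size $M+1$ and the inclusion coins treated as part of each subset. They give a speed $v(p')$ for each $p'\in[0,1]$. The integral in (2) strictly increases with the inclusion probability. By Step 3, $v(p')>0$ for $p'<p$ and $v(p')<0$ for $p'>p$.

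Inequality (11) and its mirror version involve finitely many rounds and have slack $\delta/4$. Since $h_{p'}\to h_p$ uniformly as $p'\to p$, they remain valid with right side $\delta$ for $p'$ near $p$. Lemma 2 then shows that $v$ is continuous at $p$. Hence $v(p)=0$.

For a law with atoms, replace each error $e$ with $(1-\eta)e+\eta U$, where $U$ is independent and uniform on $[-1,1]$. This changes $\overline B$ and $\underline B$ by at most $2\eta$, and $\eta>0$ is arbitrary. ∎

**Proposition 2.** Call a round *good* if, at every $(s,a)$, at most a fraction $u=\frac12+\frac1{2M}$ of the approximators exceed $Q^*(s,a)$. Round zero is good. Given a good round, the max-min over a fresh subset at any state $s$ exceeds $V^*(s)$ with probability at most

$$Au^M\le\mathrm eA2^{-M}\le\frac1{2M}.$$

A new entry can exceed $Q^*$ only if this event occurs at its successor or its independent error is positive. The probability of that is at most $\frac12+\frac1{4M}$. New entries are conditionally independent across approximators. By Hoeffding's inequality and a union bound, the next round fails to be good with probability at most $|\mathcal S|A\exp(-N/(8M^2))$. Sum over $t$ rounds and apply the displayed bound once more to $Z_t(s)$. ∎
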